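# How wrong can a causal graph with small Leave-One-Variable-Out error be? The linear Gaussian case

Claude

*Autonomous unpublished manuscript*

## Abstract

Leave-One-Variable-Out (LOVO) cross-validation scores a causal graph by how well it predicts the correlation of two variables from data that never contain both. We determine how much a small score certifies for a Gaussian DAG model. Suppose every node has at most $d$ parents, which explain at most a fraction $1-1/K$ of its variance. Let $L$ be the sum of the squared standardized LOVO errors over all unlinked pairs. For LOVO via parent adjustment, we prove that the Kullback–Leibler divergence from the data to the model satisfies
$$1-\exp(-2\,\mathrm{KL})\le 2K^dL,$$
whatever the number of variables.

Two constructions show that the exponential factor is necessary. First, for $d>\max\{4,4/(K-1)\}$, every graph-based choice of adjustment sets, of size bounded independently of the number of variables, needs a factor of at least $K^d/55$. Parent adjustment is thus optimal among these methods up to an absolute constant. Second, for parent adjustment the rate $K^d$ is approached with only $O(d)$ variables and bounded condition number. A badly wrong graph can then outperform the non-causal baseline by an exponential factor.

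## 1 Introduction

The output of a causal discovery algorithm can rarely be compared with the true graph, so methods that evaluate it from observational data alone are valuable. Faller et al. (2024) run the algorithm on subsets of the variables and count contradictions between the outputs. Schkoda et al. (2024) turn this idea into a prediction task. They learn one graph without $Y$ and one without $X$. If these graphs imply that $X$ and $Y$ are unlinked, they predict the dependence of $X$ and $Y$ by adjusting for the parents of both.

For a correct DAG this prediction is exact. Evaluating an algorithm requires the converse: a small error should imply a good graph. Schkoda et al. conjecture that the error can serve this purpose and support the conjecture by simulations.

For errors that are exactly zero, the converse is known. The vanishing partial correlations given the union of parents imply all constraints of a Gaussian DAG model, which underlies the d-sep test (Pearl and Meshkat, 1999; Shipley, 2000). However, exact implications between independence statements need not hold approximately (Kenig and Suciu, 2020).

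The closest quantitative result is that of Kenig (2021). She bounds the violation of every d-separation statement by the violations of the recursive basis, whose statements each involve all predecessors of a node. LOVO evaluates only one pair at a time. Drton et al. (2024) and Uhler et al. (2013) study small partial correlations inside a correct DAG model, and Jog and Loh (2015) bound the divergence from a wrong undirected model from below. To our knowledge, no earlier work gives a rate for the converse that LOVO needs.

We give this rate for linear Gaussian models and prove matching lower bounds. The extremal examples build on the feedback code of Schalkwijk and Kailath (1966).

**Structure of the paper:** Section 2 defines the errors and the misfit. Section 3 bounds the misfit by the errors. Section 4 contains the two lower bounds, and Section 5 applies one of them to decision rules. The proofs are in the appendix.

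**Notation and technical assumptions:** The vector $\boldsymbol W=(W_1,\dots,W_n)$ is centered Gaussian with positive definite covariance $\Sigma$. We identify nodes with variables and use covariance as an inner product. We write $r(U\mid\boldsymbol Z)$ for the residual of the linear regression of $U$ on $\boldsymbol Z$. All population quantities below depend only on $\Sigma$. They therefore also describe linear LOVO prediction on non-Gaussian data, where the misfit measures the fit of the covariance matrix.

## 2 Building blocks for assessing LOVO cross-validation

We consider an algorithm whose leave-one-out outputs are the marginalizations of a single DAG $H$, which may be wrong. Such outputs never contradict each other. Nodes are numbered in a topological order of $H$, and parents always refer to $H$.

An *adjustment rule* for $H$ assigns to each unlinked pair $j<v$ a set $\boldsymbol Z_{jv}$ that d-separates the pair in $H$. The rule may depend on $H$ in any way, but not on $\Sigma$. *Parent adjustment* is the rule $\boldsymbol Z_{jv}=\mathrm{pa}(j)\cup\mathrm{pa}(v)$.

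With linear regressions, the LOVO prediction of the correlation of $W_j$ and $W_v$ misses by
$$e_{jv}=\frac{\mathrm{Cov}(W_j,W_v\mid\boldsymbol Z_{jv})}{\sqrt{\mathrm{Var}(W_j)\mathrm{Var}(W_v)}}.$$
This error is automatically small when $\boldsymbol Z_{jv}$ nearly determines one of the two variables. We therefore also use the *standardized error* $\rho_{jv}$, the partial correlation given $\boldsymbol Z_{jv}$. Summing over all unlinked pairs gives
$$L_{\rm raw}=\sum e_{jv}^2\ \le\ L=\sum\rho_{jv}^2.$$

LOVO abstains on pairs that it cannot recognize as unlinked. By Lemma 3 of Schkoda et al. (2024), this can happen only if the two nodes have the same children and at most one child each. Our guarantee requires that all unlinked pairs are evaluated. Our lower bounds hold with or without abstention, since omitting pairs only decreases $L$.

Put
$$\tau_j^2=\mathrm{Var}(W_j\mid\mathrm{pa}(j)),\qquad K_j=\mathrm{Var}(W_j)/\tau_j^2,$$
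so that $K_j-1$ is the signal-to-noise ratio of node $j$. We call $(H,\Sigma)$ **$(d,K)$-bounded** if every node has at most $d$ parents and $K_j\le K$. This condition can be checked without knowing the true graph.

**Definition 1 (misfit).** The misfit of $H$ is
$$\delta=1-\frac{\det\Sigma}{\prod_j\tau_j^2}=1-\exp(-2\,\mathrm{KL}),$$
where $\mathrm{KL}$ is the minimum of $\mathrm{KL}(\mathcal N(0,\Sigma)\,\|\,Q)$ over distributions $Q$ that are Markov to $H$.

The misfit lies in $[0,1)$ and vanishes exactly when the data are Markov to $H$. It does not penalize superfluous edges or distinguish Markov equivalent graphs. A large misfit thus means that $H$ is wrong even as a statistical model.

## 3 Bounding the misfit via LOVO errors

### 3.1 Connection of LOVO errors and feedback coding

A small example shows where an exponential factor comes from. Fix $K>1$ and put
$$s=K-1,\qquad a=\sqrt{s/K},\qquad b=1/\sqrt K.$$
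Let $X,N,N_1,\dots,N_d$ be independent standard normal variables. Starting from $T_0=X$, define
$$P_k=aT_{k-1}+bN_k,\qquad T_k=\frac{T_{k-1}-aP_k}{b}=bT_{k-1}-aN_k. \tag{1}$$
This is the Schalkwijk–Kailath code. Each $P_k$ transmits, at signal-to-noise ratio $s$, the rescaled part of $X$ that the earlier transmissions left unexplained. After $d$ steps, the unexplained part is $K^{-d/2}T_d$.

Now let
$$Y=\sqrt{s/d}\,\sum_kP_k+\sqrt\delta\,T_d+\sqrt{1-\delta}\,N,$$
and let $H$ be the complete DAG on $X,P_1,\dots,P_d,Y$ with the edge $X\to Y$ removed. The graph misses the dependence of $Y$ on $T_d$, but this barely affects the correlation of $X$ and $Y$.

**Proposition 2 (one missing edge).** *For $d\ge1$, $K>1$ and $\delta\in(0,1)$, this example is $(d,K)$-bounded, has misfit $\delta$, and has $L_{\rm raw}=\delta K^{-(d+1)}$. Every LOVO predictor for $(X,Y)$ that is exact on the Gaussian model of $H$ makes the same error.*

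This example is nearly degenerate, and standardizing the error exposes it. Section 4 removes both weaknesses.

### 3.2 A guarantee for parent adjustment

For parent adjustment, define the weighted loss
$$\Lambda=\sum_{j<v\text{ unlinked}}K_jK_v\Big(\prod_{p\in\mathrm{pa}(v)}K_p\Big)e_{jv}^2.$$

**Theorem 3 (small LOVO errors imply small misfit).** *For every DAG $H$ and every positive definite $\Sigma$, parent adjustment on all unlinked pairs satisfies*
$$\delta\le\Lambda\big(1+\min\{1,\sqrt{2\Lambda}\}\big).$$
*In particular, if $(H,\Sigma)$ is $(d,K)$-bounded, then*
$$\delta\le2K^dL\qquad\text{and}\qquad\delta\le2K^{d+2}L_{\rm raw}.$$

The factors do not depend on the number of nodes, the depth of the graph or the condition number. No faithfulness assumption is needed.

The first inequality is sharp at both ends. Proposition 2 has $\delta=\Lambda$, so the leading constant $1$ for small $\Lambda$ is exact. For the empty graph with all correlations tending to $-1/(n-1)$, we get $\delta\to1$ and $\Lambda\to n/(2n-2)$. So the constant in $\delta\le2\Lambda$ is exact as well.

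The difficulty in the proof is that misfit among early nodes makes the errors at later nodes less informative. This loss could compound along the graph. We control it through one scalar potential, whose increase at each node is bounded by that node's share of $\Lambda$.

## 4 Constructing wrong graphs with small LOVO error

### 4.1 Well-conditioned examples for parent adjustment

The exponential rate survives standardization, even when no variable is close to a function of the others.

**Theorem 4 (exponentially small errors without degeneracy).** *Let $1<K'<K$ and $\delta\in(0,1)$. There is a constant $C=C(K,K',\delta)$ such that for every $d\ge C$ some $(d,K)$-bounded pair $(H,\Sigma)$ has misfit $\delta$ and satisfies the following.*

1. *$H$ has at most $Cd$ nodes, and all but one of them have at most $C$ neighbors.*
2. *All eigenvalues of $\Sigma$ lie in $[1/C,C]$.*
3. *Under parent adjustment, at most $C$ errors are nonzero, and $L\le C\,(K')^{-d}$.*

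By Theorem 3, no $K'>K$ is possible.

The construction stores each state of the code (1) in an array of noisy variables. Each array amplifies the previous one by almost $\sqrt K$, and feedback from $P_k$ keeps the system stable. Parent adjustment for $Y$ holds all $P_k$ fixed, so its regressions see the amplification without the feedback. They therefore accept covariances with $Y$ that grow geometrically from an exponentially small start.

### 4.2 Examples for arbitrary adjustment sets of bounded size

One might hope to avoid the factor $K^d$ by choosing better adjustment sets. This is impossible if their size stays bounded as the graph grows, however large the bound.

**Theorem 5 (lower bound for all bounded rules).** *Let $K>1$, and let $d>\max\{4,4/(K-1)\}$ and $B\ge1$ be integers. There is a DAG $H$ with the following property. For every adjustment rule for $H$ with sets of size at most $B$, and every $\delta\in(0,1)$, there is a $\Sigma$ such that $(H,\Sigma)$ is $(d,K)$-bounded, has misfit $\delta$, and*
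$$L\le55\,K^{-d}\,\frac{\delta}{1-\delta}.$$

The graph in this theorem is very large, and we claim no bound on the condition number.

Let $A^*$ be the infimum of the constants $A$ with the following property: every DAG of in-degree at most $d$ has a rule with sets of size at most $B$ that guarantees $\delta\le AL$ whenever all $K_j\le K$. Theorem 3, together with the limit $\delta\to0$ in Theorem 5, gives
$$K^d/55\ \le\ A^*\ \le\ 2K^d\qquad\text{for all }B\ge2d\text{ and }d>\max\{4,4/(K-1)\}.$$

Two standard regression identities show which changes do remove the exponential factor.

**Proposition 6 (alternative adjustment sets).**

1. *The rule $\boldsymbol Z_{jv}=\mathrm{pa}(v)\cup\{W_1,\dots,W_{j-1}\}$ satisfies $\delta\le L$.*
2. *The rule $\boldsymbol Z_{jv}=\mathrm{pa}(v)$ satisfies $\delta\le\kappa L$, where $\kappa$ is the condition number of $\Sigma$.*

Part 1 is the Gaussian form of the chain rule used by Kenig (2021). It shows that Theorem 5 needs its size restriction. Part 2 shows that in the examples of Theorem 4, omitting the parents of the earlier node raises $L$ from exponentially small to constant.

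## 5 Baseline comparison and finite samples

Schkoda et al. (2024) decide whether to reject a graph by comparing its LOVO error with that of a MaxEnt baseline. The baseline adjusts either for all remaining variables or for a random set as large as the union of parents. Another natural decision rule tests each standardized error for significance. Theorem 4 limits both.

**Corollary 7 (limits of two decision rules).** *Fix $K,K',\delta$ as in Theorem 4 and let $d$ be large.*

1. *After five nodes are added to the example, it is still $(d,K)$-bounded with misfit $\delta$. At the population level, the mean absolute error of parent adjustment is then $O((K')^{-d/2})$ times that of either baseline.*
2. *Given $\nu\ge2d+3$ independent samples from the example, test each $\rho_{jv}=0$ of parent adjustment by the exact sample partial correlation test. Combine the tests by Bonferroni's method at level $\alpha_0$. Then $H$ is rejected with probability at most $\alpha_0+C\sqrt{\nu\,(K')^{-d}}$.*

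The first rule therefore favors the wrong graph even with unlimited data. The second needs a sample size exponential in the number of variables.

## 6 Conclusions

For Gaussian DAG models with all unlinked pairs evaluated, small LOVO errors do imply a good fit, with a worst-case factor of order $K^d$. Except possibly for small $d$, other adjustment sets of bounded size can improve this factor only by an absolute constant. For parent adjustment, the exponential dependence already occurs on well-conditioned data with $O(d)$ variables. When some node has many parents, it is therefore useful to report the errors for one of the rules in Proposition 6 as well.

Our lower bounds use tuned parameters and make no claim about typical ones. We have not treated hypotheses with latent confounding or nonlinear predictors.

## Appendix A Proofs

### A.1 Common ingredients

Let $\varepsilon_j=r(W_j\mid\mathrm{pa}(j))/\tau_j$. Each $W_j$ equals $\tau_j\varepsilon_j$ plus a linear combination of $\varepsilon_1,\dots,\varepsilon_{j-1}$.

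Let $\Delta_v$ be the Gram determinant of $\varepsilon_1,\dots,\varepsilon_v$, with $\Delta_0=1$. Let $x_v$ be the squared norm of the projection of $\varepsilon_v$ onto the span of $W_1,\dots,W_{v-1}$. Then
$$\Delta_v=\frac{\det\mathrm{Cov}(W_1,\dots,W_v)}{\tau_1^2\cdots\tau_v^2}=\Delta_{v-1}(1-x_v),\qquad\Delta_n=1-\delta. \tag{2}$$

All our examples introduce the misfit in the same way.

**Lemma 8 (planting a misfit).** *Let $Y$ be a childless node of $H$ with parent set $\boldsymbol P$. Let the other variables be nondegenerate Gaussian and Markov to $H-Y$. Let $V$ be a linear combination of them that has variance one and is orthogonal to $\boldsymbol P$. Put*
$$Y=\phi(\boldsymbol P)+\sqrt\delta\,V+\sqrt{1-\delta}\,N,$$
*where $\phi$ is linear and $N$ is independent standard normal. Then:*

1. *$\tau_Y=1$ and the misfit is $\delta$.*
2. *An error vanishes if neither the pair nor its adjustment set contains $Y$.*
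3. *If $Y\notin\boldsymbol Z$, and $\boldsymbol P\subseteq\boldsymbol Z$ or $\phi=0$, then for $W_j\ne Y$,*
$$\mathrm{Cov}(W_j,Y\mid\boldsymbol Z)=\sqrt\delta\,\mathrm{Cov}\big(r(W_j\mid\boldsymbol Z),V\big).$$

*Proof.* Order $Y$ last. Then $\varepsilon_Y=\sqrt\delta\,V+\sqrt{1-\delta}\,N$, so $x_Y=\delta$, while all other $x_v$ vanish. Part 1 follows from (2). Part 2 is the Markov property for $H-Y$. Part 3 follows from $\mathrm{Cov}(W_j,Y\mid\boldsymbol Z)=\mathrm{Cov}(r(W_j\mid\boldsymbol Z),Y)$. ∎

### A.2 Proof of Proposition 2

The map $(T_{k-1},N_k)\mapsto(P_k,T_k)$ is orthogonal. Hence $P_1,\dots,P_d,T_d$ are independent standard normal, and $\mathrm{Cov}(X,T_d)=b^d$.

Since $T_{k-1}$ is linear in the parents of $P_k$, we have $K_{P_k}=K$. Lemma 8 with $V=T_d$ gives misfit $\delta$, $K_Y=\mathrm{Var}(Y)=K$ and $e_{XY}=\sqrt\delta\,b^{d+1}$.

The laws of $(X,\boldsymbol P)$ and $(Y,\boldsymbol P)$ do not depend on $\delta$, and $\delta=0$ gives a distribution Markov to $H$. A predictor that is exact on the model must therefore return the correlation for $\delta=0$, as parent adjustment does. ∎

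### A.3 Proof of Theorem 3

Let $f(\lambda)=\lambda\exp(1-\lambda)$, an increasing bijection of $[0,1]$. We use a standard determinant–trace bound. If a positive definite $k\times k$ matrix $R$ has trace at most $k-T$ with $T\ge0$, then its smallest eigenvalue $\mu$ is at most $1$, and
$$\det R\le f(\mu)\exp(-T). \tag{3}$$
To see this, apply $y\le\exp(y-1)$ to the other eigenvalues.

Define $\lambda_v\in(0,1]$ by $f(\lambda_v)=\Delta_v$. The potential is $\frac12(1-\lambda_v)^2$.

Fix $v$. Write $\lambda=\lambda_{v-1}$ and $\boldsymbol P=\mathrm{pa}(v)$, and let $J$ be the set of earlier nodes outside $\boldsymbol P$. If $J$ is empty, then $x_v=0$ and the potential does not change. Otherwise, let $R$ be the Gram matrix of
$$t_j=r(W_j\mid\mathrm{pa}(j)\cup\boldsymbol P)/\tau_j,\qquad j\in J.$$
Put
$$Q_v=\prod_{p\in\boldsymbol P}K_p,\qquad q=\frac{\prod_{p\in\boldsymbol P}\tau_p^2}{\det\mathrm{Cov}(\boldsymbol P)},\qquad\bar q=\min\{q,1\}.$$
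Hadamard's inequality and $Q_v\ge1$ give $\bar q\ge1/Q_v$.

**Step 1: the determinant of $R$.** The variable $\tau_jt_j$ equals $r(W_j\mid\boldsymbol P)$ minus a combination of the $r(W_i\mid\boldsymbol P)$ with $i\in J$ and $i<j$. This transformation is triangular with unit diagonal. Hence the $t_j$ form a basis of the orthogonal complement of $\boldsymbol P$ in the span of $W_1,\dots,W_{v-1}$, and
$$\det R=\frac{\det\mathrm{Cov}(W_J\mid\boldsymbol P)}{\prod_{j\in J}\tau_j^2}=\Delta_{v-1}\,q\ge f(\lambda)\,\bar q. \tag{4}$$

**Step 2: the trace of $R$.** Let $\Pi$ and $\Pi'$ be the orthogonal projections onto the spans of $\boldsymbol P$ and of $\varepsilon_J$, respectively. Since $t_j=r(\varepsilon_j\mid\mathrm{pa}(j)\cup\boldsymbol P)$, we have $\|t_j\|^2\le1-\|\Pi\varepsilon_j\|^2$. Thus
$$\operatorname{tr}R\le|J|-T,\qquad T=\sum_{j\in J}\|\Pi\varepsilon_j\|^2.$$

By (3), the Gram matrix of $\varepsilon_1,\dots,\varepsilon_{v-1}$ has smallest eigenvalue at least $\lambda$. The same then holds for its principal submatrix indexed by $J$. Therefore $\sum_{j\in J}\mathrm{Cov}(u,\varepsilon_j)^2\ge\lambda\|\Pi'u\|^2$ for every $u$. Summing over an orthonormal basis of the span of $\boldsymbol P$ gives
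$$T\ge\lambda\sum_i\omega_i\ge\lambda\Big(1-\prod_i(1-\omega_i)\Big),$$
where the $\omega_i\in[0,1]$ are the eigenvalues of $\Pi\Pi'\Pi$ on that span.

Modulo the span of $\varepsilon_J$, the vector $\boldsymbol P$ is a triangular transform of $\varepsilon_{\boldsymbol P}$ with diagonal entries $\tau_p$. Hence
$$\prod_i(1-\omega_i)=\frac{\det\mathrm{Cov}(\boldsymbol P\mid\varepsilon_J)}{\det\mathrm{Cov}(\boldsymbol P)}=q\,\det\mathrm{Cov}(\varepsilon_{\boldsymbol P}\mid\varepsilon_J)\le q,$$
again by Hadamard's inequality. Since also $T\ge0$, we obtain $T\ge\lambda(1-\bar q)$.

**Step 3: the smallest eigenvalue $\mu$ of $R$.** Combining (3), (4) and Step 2,
$$f(\mu)\ge f(\lambda)\,\bar q\,\exp\big(\lambda(1-\bar q)\big)=f(\lambda\bar q).$$
Thus $\mu\ge\lambda\bar q\ge\lambda/Q_v$.

Let $z$ be the vector with entries
$$z_j=\mathrm{Cov}(\varepsilon_v,t_j)=\frac{\mathrm{Cov}(W_j,W_v\mid\boldsymbol Z_{jv})}{\tau_j\tau_v}.$$
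As $\varepsilon_v$ is orthogonal to $\boldsymbol P$, Step 1 gives $x_v=z^\top R^{-1}z$. Since $z_j^2=K_jK_ve_{jv}^2$,
$$\lambda x_v\le Q_v\sum_{j\in J}K_jK_ve_{jv}^2. \tag{5}$$

**Step 4: the potential.** Put $\lambda'=\lambda_v$ and $h=\lambda-\lambda'\ge0$. From $f(\lambda')=f(\lambda)(1-x_v)$ we get $\lambda x_v=\lambda-\lambda'\exp(h)$. Consequently,
$$\lambda x_v-\tfrac12\big[(1-\lambda')^2-(1-\lambda)^2\big]=\tfrac12h^2-\lambda'\big(\exp(h)-1-h\big).$$
The right side is nonnegative, because $\lambda'\le1-h\le\exp(-h)$ and $\exp(h)-1-h\le\frac12h^2\exp(h)$. So the potential increases by at most the right side of (5).

Summing over $v$, and using $\lambda_0=1$, shows that $t=1-\lambda_n$ satisfies $t^2\le2\Lambda$. Since $0\le t<1$ and $\sum_{k\ge3}(k-1)/k!=\frac12$,
$$\delta=1-(1-t)\exp(t)=\sum_{k\ge2}\frac{k-1}{k!}\,t^k\le\frac{t^2}{2}(1+t).$$
This proves the first claim.

In the bounded case, $\Lambda\le K^{d+2}L_{\rm raw}$ is immediate. The conditional variances of $W_j$ and $W_v$ given $\boldsymbol Z_{jv}$ are at most $\tau_j^2$ and $\tau_v^2$. Hence $z_j^2\le\rho_{jv}^2$, and $\Lambda\le K^dL$. ∎

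### A.4 Proof of Theorem 4

Keep $s,a,b$ from Section 3.1. For an integer $D\ge2K/s$, put
$$\sigma^2=2/s,\qquad\eta^2=\sigma^2/D^2<1,\qquad\gamma=\sqrt{1-\eta^2},\qquad g=\gamma/b.$$
As $g\to\sqrt K$ for $D\to\infty$, we can fix $D$ with $g-1/(D-1)\ge\sqrt{K'}$. Let $d\ge D^2$. Below, "bounded" means bounded independently of $d$.

**Step 1: the construction.** The nodes are $X$, the entries of $D\times D$ arrays $A_0,\dots,A_d$, the nodes $\boldsymbol P=(P_1,\dots,P_d)$, and $Y$.

A *$k$-line* is a row if $k$ is odd and a column if $k$ is even. Let $S_k$ be the mean of $A_k$. For a position $x$, let $M_k(x)$ be the mean of $A_{k-1}$ over the $k$-line through $x$. For $k=1,\dots,d$, define
$$\begin{aligned}
A_0(x)&=\gamma X+\xi_0(x),\\
P_k&=aS_{k-1}+bN_k,\\
A_k(x)&=g\big(M_k(x)-aP_k\big)+\xi_k(x),
\end{aligned}$$
with independent $X,N_k\sim\mathcal N(0,1)$ and $\xi_k(x)\sim\mathcal N(0,\sigma^2)$.

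Let $H$ be the graph of these equations together with the edges $P_k\to Y$. It satisfies part 1 of the theorem and has in-degree at most $d$. We define $Y$ by Lemma 8, with $\phi=\sqrt{s/d}\sum_kP_k$ and with $V$ chosen in Step 4.

Put $T_0=X$ and $T_k=(S_{k-1}-aP_k)/b=bS_{k-1}-aN_k$. Let $\bar\xi_k$ be the mean of $\xi_k$, which has variance $\eta^2$. Let $U_k(x)$ be the mean of $\xi_k-\bar\xi_k$ over the $(k+1)$-line through $x$, and put $U_{-1}=0$.

Every $(k+1)$-line meets every $k$-line exactly once, so $M_k$ averages to $S_{k-1}$ over any $(k+1)$-line. Therefore
$$\begin{aligned}
S_k&=\gamma T_k+\bar\xi_k,\\
M_{k+1}(x)&=S_k+U_k(x),\\
A_k(x)&=\gamma T_k+gU_{k-1}(x)+\xi_k(x).
\end{aligned}\tag{6}$$

By induction, $T_k$ and $S_k$ are standard normal and independent of $P_1,\dots,P_k$, and the $P_k$ are independent standard normal. The centered noises $\xi_k(x)-\bar\xi_k$ are independent of the whole family of variables $S_l,T_l,P_l$. Finally, $\mathrm{Var}\,U_k(x)=(D-1)\eta^2$.

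**Step 2: boundedness and eigenvalues.** We have $K_X=1$ and $K_{P_k}=K_Y=K$. By (6), an array entry has signal-to-noise ratio at most
$$\frac{\gamma^2+g^2(D-1)\eta^2}{\sigma^2}\le\frac1{\sigma^2}+\frac KD\le s.$$
So the pair is $(d,K)$-bounded.

Let $\Sigma'$ be the covariance matrix without $Y$. The structural equations have bounded coefficients and bounded in- and out-degrees, and their noise variances are bounded below. Hence $\|(\Sigma')^{-1}\|$ is bounded.

Next, $S_k=\gamma bS_{k-1}-\gamma aN_k+\bar\xi_k$ with $\gamma b<1$. By (6), the coefficient of a node on a noise variable $l$ stages earlier is therefore $O((\gamma b)^l)$. Each stage has boundedly many nodes, so the matrix of these coefficients has bounded absolute row and column sums. Hence $\|\Sigma'\|$ is bounded.

Adding $Y$ gives $\|\Sigma\|\le\|\Sigma'\|+K$. The vector $\beta$ of regression coefficients of $Y$ on all other nodes satisfies $\|\beta\|^2\le K\|(\Sigma')^{-1}\|$. Block inversion gives
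$$\|\Sigma^{-1}\|\le\|(\Sigma')^{-1}\|+\frac{1+\|\beta\|^2}{1-\delta}.$$
This proves part 2.

**Step 3: the adjusted regressions.** We claim that for $k\ge1$,
$$\mathbb E\big[A_k(x)\mid\mathrm{pa}(A_k(x)),\boldsymbol P\big]=g_kM_k(x)+(\text{a linear function of }\boldsymbol P), \tag{7}$$
where $g_k\ge\sqrt{K'}$ does not depend on $x$.

By (6), all entries of $A_{k-1}$ have conditional mean $\mathbb E[S_{k-1}\mid\boldsymbol P]$ given $\boldsymbol P$. They are also independent of $\xi_k(x)$. So, given $\boldsymbol P$, each has the same covariance with $\xi_k(x)$, namely
$$\theta_k=-\mathrm{Cov}\big(\mathbb E[\bar\xi_k\mid\boldsymbol P],\ \mathbb E[S_{k-1}\mid\boldsymbol P]\big).$$

Permuting the rows, or the columns, of all arrays simultaneously preserves their joint law with $\boldsymbol P$. The entries of a line are thus exchangeable given $\boldsymbol P$. It follows that they receive equal coefficients in the regression of $\xi_k(x)$ on that line and $\boldsymbol P$. This gives (7) with
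$$g_k=g+\frac{\theta_k}{\mathrm{Var}(M_k(x)\mid\boldsymbol P)}.$$

By (6), the denominator equals $\mathrm{Var}(S_{k-1}\mid\boldsymbol P)+(D-1)\eta^2$, which is at least $(D-1)\eta^2$.

For the numerator, note that $\bar\xi_k-\eta^2S_k$ is orthogonal to $P_1,\dots,P_k$, to $S_k$ and to all later noise. The remaining $P_l$ are linear in $S_k$ and later noise. Therefore $\mathbb E[\bar\xi_k\mid\boldsymbol P]=\eta^2\,\mathbb E[S_k\mid\boldsymbol P]$, and $|\theta_k|\le\eta^2$ by Cauchy–Schwarz. Hence $g_k\ge g-1/(D-1)\ge\sqrt{K'}$.

**Step 4: the planted direction.** Since $\Sigma'$ is invertible, there is a linear combination $V_0$ of the nodes other than $Y$ with
$$\mathrm{Cov}(V_0,X)=\mathrm{Cov}(V_0,P_k)=0,\qquad\mathrm{Cov}(V_0,A_k(x))=g_1\cdots g_k$$
for all $k$ and $x$, where the empty product is $1$. Then
$$\|V_0\|\ge\mathrm{Cov}(V_0,S_d)\ge(K')^{d/2}.$$
Take $V=V_0/\|V_0\|$.

By Lemma 8, the misfit is $\delta$, and only pairs containing $Y$ can have a nonzero error. The error for $(X,Y)$ vanishes because $V$ is orthogonal to $X$ and $\boldsymbol P$. The errors for $(A_k(x),Y)$ with $k\ge1$ vanish by (7).

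The remaining $D^2$ pairs $(A_0(x),Y)$ have adjustment set $\{X\}\cup\boldsymbol P$. Given this set, the covariance of the pair is $\sqrt\delta/\|V_0\|$ and the variance of $Y$ is $1$. The conditional variance of $A_0(x)$ is at least $\mathrm{Var}(\xi_0(x)-\bar\xi_0)\ge\sigma^2/2=1/s$. Hence $L\le D^2s\,(K')^{-d}$, which proves part 3. ∎

### A.5 Proof of Theorem 5

We run the feedback code on a sum of many source nodes. The graph computes this sum so redundantly that we can switch off every partial computation that the rule uses in an adjustment set for a source and $Y$.

Put $\alpha^2=K-1-4/d>0$ and $\theta^2=2/d$. Since $(1+4/d)^d<\exp(4)<55$, we can fix $m\ge B+2$ with
$$\frac{m^2(1+4/d)^d}{(m-B)(m-B-1)}\le55. \tag{8}$$
Then fix $h$ so large that
$$1-mBd^{-h}\ge2^{-1/2},\qquad 2^{(1-h)/2}\,\theta^{-(m+d)}(m+d)K^{(d+1)/2}\le1. \tag{9}$$

**Step 1: the graph.** Start with source nodes $X_1,\dots,X_m$. For $k=1,\dots,d$, add the following gadget.

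- The node $P_k$ is the root of a complete $d$-ary tree of depth $h$, whose edges point towards $P_k$.
- Each leaf is the last node of its own directed path on $\ell=m+k-1$ nodes. We call this path an *adder*.
- The $t$-th node of every adder has the additional parent $I_t$, where $(I_1,\dots,I_\ell)=(X_1,\dots,X_m,P_1,\dots,P_{k-1})$.

Call the $n_0$ nodes constructed so far the *core*. Add more than $B\binom{n_0}{2}$ sinks, each with parent set $\boldsymbol P=\{P_1,\dots,P_d\}$. This is $H$, and its in-degrees are at most $d$.

Now let a rule be given. By counting, some sink $Y$ lies in no adjustment set of a pair of core nodes. Write $\boldsymbol Z_i$ for the adjustment set of $(X_i,Y)$.

Call an adder *inactive* if it meets some $\boldsymbol Z_i$, and *active* otherwise. At most $mB$ adders are inactive. By (9), the fraction $\pi_k$ of active adders in gadget $k$ is at least $2^{-1/2}$.

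**Step 2: the distribution without $Y$.** Every node receives its own standard normal noise. The sources and the sinks other than $Y$ equal their noise. Let $S=m^{-1/2}\sum_iX_i$.

We define the gadgets in order. Let $T_{k-1}=\sum_tc_tI_t$ be $r(S\mid P_1,\dots,P_{k-1})$, scaled to variance one. Along an adder of gadget $k$, set
$$F_t=\theta F_{t-1}+\zeta\,\theta^{t-\ell}c_tI_t+\text{noise},\qquad F_0=0,$$
where $\zeta=\alpha2^{-h/2}/\pi_k$ if the adder is active and $\zeta=0$ otherwise. Every non-leaf tree node is $\sqrt2/d$ times the sum of its parents, plus noise.

Each gadget node splits into a *signal*, which is linear in the $I_t$, and an independent part made of the gadget's own noise. If the noise parts of its parents in the gadget have variance at most $2$, its own has variance at most $1+4/d\le2$. So all noise parts have variance in $[1,1+4/d]$.

An active leaf has signal $\zeta T_{k-1}$. Each level of the tree averages the signals and multiplies them by $\sqrt2$. Hence
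$$P_k=\alpha T_{k-1}+E_k,\qquad\beta_k^2:=\mathrm{Var}(E_k)\in[1,1+4/d],$$
with $E_k$ independent of the $I_t$. In particular, $\mathrm{Var}(P_k)\le K$. Gaussian conditioning gives
$$T_k=\frac{\sqrt{\alpha^2+\beta_k^2}}{\beta_k}\Big(T_{k-1}-\frac{\alpha P_k}{\alpha^2+\beta_k^2}\Big) \tag{10}$$
and
$$\mathrm{Var}(S\mid\boldsymbol P)=\prod_k\frac{\beta_k^2}{\alpha^2+\beta_k^2}\le\Big(\frac{1+4/d}{K}\Big)^d. \tag{11}$$

We check that all signals have standard deviation at most $\alpha$. For tree nodes below $P_k$, this follows from $\pi_k\ge2^{-1/2}$. The signal of an adder node is $\zeta\theta^{t-\ell}\sum_{u\le t}c_uI_u$. Here $|c_u|\le K^{d/2}$ by induction from (10), and $\mathrm{Var}(I_u)\le K$. So the second condition in (9) gives the bound.

Every gadget node therefore has variance at most $\alpha^2+1+4/d=K$ and residual variance $1$. Thus $K_j\le K$ for all nodes other than $Y$.

**Step 3: the residuals of the sources.** Fix $i$. Suppose a path in $H-Y$ from $X_i$ to some $P_k\notin\boldsymbol Z_i$ were open given $\boldsymbol Z_i$. Appending $P_k\to Y$ would give an open path from $X_i$ to $Y$, contradicting d-separation. Hence
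$$r(X_i\mid\boldsymbol Z_i)=r(X_i\mid\boldsymbol Z_i\cup\boldsymbol P).$$

Each non-source member of $\boldsymbol Z_i\cup\boldsymbol P$ is a node of an inactive adder, a sink other than $Y$, or a non-leaf tree node. The first two kinds do not depend on the sources. By induction on $k$, the third kind depends on them only through $S$.

Let $\bar X$ be the mean of the $u\ge m-B$ sources outside $\boldsymbol Z_i$. These include $X_i$. The contrast $X_i-\bar X$ is orthogonal to $S$, to the sources in $\boldsymbol Z_i$ and to the noise of every non-source node. So it is orthogonal to $\boldsymbol Z_i\cup\boldsymbol P$.

Moreover, $u\bar X$ differs from $\sqrt m\,S$ only by sources in $\boldsymbol Z_i$. Therefore
$$r(X_i\mid\boldsymbol Z_i)=(X_i-\bar X)+\frac{\sqrt m}{u}\,r(S\mid\boldsymbol Z_i\cup\boldsymbol P). \tag{12}$$
The two terms are orthogonal. The first has variance $1-1/u$, and the second has variance at most $m\,\mathrm{Var}(S\mid\boldsymbol P)/u^2$.

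**Step 4: the planted direction.** The nodes other than $Y$ span a space of dimension $n-1$. We require $V$ to be orthogonal to

- the $d$ nodes of $\boldsymbol P$;
- the $m-1$ differences $X_i-X_1$;
- the residual $r(W_j\mid\boldsymbol Z_{jY})$ of each of the $n-1-d-m$ nodes $W_j\ne Y$ that are neither sources nor in $\boldsymbol P$.

These are $n-2$ linear conditions, so there is a solution of variance one. Define $Y$ by Lemma 8 with $\phi=0$. Then $K_Y=1$ and the misfit is $\delta$.

Pairs of core nodes have zero error by the choice of $Y$. Every other sink equals its own residual, so it is orthogonal to $V$. It is thus independent of all remaining nodes, and pairs containing it have zero error. By the third group of conditions, the only errors that can be nonzero are those of the pairs $(X_i,Y)$.

For these pairs, $V$ is orthogonal to the first term of (12), and $\mathrm{Var}(Y\mid\boldsymbol Z_i)\ge1-\delta$. Lemma 8 and Cauchy–Schwarz give
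$$\rho_{X_iY}^2\le\frac{\delta}{1-\delta}\cdot\frac{m\,\mathrm{Var}(S\mid\boldsymbol P)}{u(u-1)}.$$
Summing over the $m$ sources and using (8) and (11) completes the proof. ∎

### A.6 Proof of Proposition 6

Both rules use d-separating sets, since each set contains $\mathrm{pa}(v)$ and consists of predecessors of $v$.

For part 1, add the earlier non-parents to the regression of $W_v$ one at a time, in order. Each multiplies the residual variance by $1-\rho_{jv}^2$. By (2), $1-\delta=\prod(1-\rho_{jv}^2)\ge1-L$.

For part 2, let $J$ be the set of earlier non-parents of $v$, and let $\Gamma=\mathrm{Cov}(W_J\mid\mathrm{pa}(v))$. Then $x_v=c^\top\Gamma^{-1}c$ with $c_j=\rho_{jv}\Gamma_{jj}^{1/2}$. The eigenvalues of $\Gamma$ lie between the extreme eigenvalues of $\Sigma$, so $x_v\le\kappa\sum_j\rho_{jv}^2$. Finally, $\delta\le\sum_vx_v$ by (2). ∎

### A.7 Proof of Corollary 7

Part 3 of Theorem 4 and Cauchy–Schwarz give
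$$\sum|e_{jv}|\le\sum|\rho_{jv}|\le C\,(K')^{-d/2}. \tag{13}$$

For part 1, add an independent, correctly specified component with edges
$$X'\leftarrow Z_1\to Y',\qquad X'\to Z_2\leftarrow Y',\qquad X'\to Z_3.$$
Use unit noise variances and fixed positive coefficients small enough that $K_j\le K$. This changes neither the misfit nor (13).

Since $X'$ has two children, LOVO does not abstain on $(X',Y')$. Adjusting for all other variables errs on this pair by a nonzero constant, because the common child $Z_2$ makes the corresponding entry of $\Sigma^{-1}$ nonzero. A random adjustment set of size one misses the component with probability $1-O(1/d)$. It then predicts zero, whereas the true correlation is a positive constant.

So the total absolute error of either baseline, averaged over the random set in the second case, is bounded below. The baseline and LOVO are averaged over the same pairs, and the claim follows from (13).

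For part 2, we use the following fact (Anderson, 2003, Section 4.3). A Gaussian sample partial correlation given $\boldsymbol Z$, with population value $\rho$, has the law of an ordinary sample correlation from $\nu-|\boldsymbol Z|$ bivariate normal observations with correlation $\rho$.

One such observation has divergence $-\frac12\log(1-\rho^2)$ from the independent case. This is at most $\rho^2$ when $\rho^2\le\frac12$, which holds here for large $d$. By Pinsker's inequality, each test rejects with probability at most its level plus $\sqrt\nu\,|\rho_{jv}|$. The levels sum to $\alpha_0$, so a union bound and (13) give the claim. ∎
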